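\documentclass[12pt]{amsart}
\usepackage[margin = 0.9in]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FI}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Efficient Estimates with Infinite Fisher Information]{Efficient Estimates with Infinite Fisher Information: Log-Concave Errors and Incoherent Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find a replacement for the Cram\'er--Rao bound in linear regression with $p\to\infty$ coefficients, a nonrandom design, and possibly infinite Fisher information. The error law is known, has a finite fourth moment, and is log-concave given an observed variable, such as a random variance. It satisfies a growth condition, which is automatic for a single log-concave law. The design has leverages $o(\ln^{-2}n)$ and vanishing coherence. Then the covariance of the Pitman estimate is given, in normalized trace norm, by an explicit equation for the smoothed Fisher information. This yields exact constants for the minimax risk. All contrasts in a subspace of codimension $o(p)$ are asymptotically normal. For Gaussian variance mixtures whose variance distribution is regularly varying at zero with index in $(0,1)$, vanishing coherence is also necessary for these conclusions.
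\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classic results} Consider the linear regression
\begin{equation}\label{eq:model}
Y_i=x_i^\top\theta+\eps_i,\quad i=1,\ldots,n,
\end{equation}
with independent identically distributed (IID) errors. The nonrandom, nonzero vectors $x_i\in\R^p$ are the rows of a matrix $X$ of rank $p$. Suppose $p$ is fixed, the leverages are small, and the error density has finite Fisher information $\FI$. Then efficient estimates are asymptotically normal with covariance $(\FI X^\top X)^{-1}$.

For $\FI=\infty$, this formula returns zero. Faster rates become possible, and for fixed $p$ the limit law depends on the type of singularity. It is often a functional of a Poisson process, see \cite{CH,IH}.

Sarantsev \cite{Sarantsev} showed that smooth densities can produce the same effect. He estimated a common mean when $\eps_i=\sqrt{W_i}Z_i$ and the variances $W_i$ are observed. Let $G$ be the distribution function of $W_i$. If $G$ is regularly varying at zero with index $\beta<1$, the weighted least squares (WLS) estimate converges at a rate close to $n^{1/(2\beta)}$. For Gaussian $Z_i$, its limit is a non-normal scale mixture. He proposed the case of means in a linear subspace for future study, and left aside likelihood methods for non-Gaussian $Z_i$.

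\subsection{Our contribution} We show that, with many parameters, an explicit efficiency bound and a normal limit both reappear for a wide class of nonrandom designs. Throughout, the error law is fixed and known, $p$ and $X$ depend on $n$, and $n\to\infty$.

\begin{assumption}\label{asmp:basic}
The pairs $(W_i,\eps_i)$ are IID copies of $(W,\eps)$, and we observe $(W_i,Y_i)$. Given $W$, the error $\eps$ has a log-concave density $f(\cdot\mid W)$. Also, $\E\eps^4<\infty$.
\end{assumption}

The variable $W$ may be constant. This covers, for example, uniform and exponential errors.

\begin{definition}
Let $g\sim\N(0,1)$ be independent of $(W,\eps)$. For $v>0$, let $f_v$ be the density of $\eps+\sqrt v\,g$ given $W$, and $\psi_v=-f_v'/f_v$. The {\it smoothed Fisher information} and its scale-free version are
$$
\FI(v)=\E\,\psi_v^2(\eps+\sqrt v\,g),\qquad J(v)=v\FI(v).
$$
\end{definition}

The matrix which replaces $(\FI X^\top X)^{-1}$ is the positive definite solution $\Sigma$ of
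\begin{equation}\label{eq:Sigma}
\Sigma^{-1}=\sum_{i=1}^n\FI(x_i^\top\Sigma x_i)\,x_ix_i^\top.
\end{equation}
If all leverages are equal, this becomes
\begin{equation}\label{eq:scalar}
\Sigma=\bigl(\FI(v)X^\top X\bigr)^{-1},\qquad v\FI(v)=p/n.
\end{equation}

\subsection{Motivation and earlier work} For nonregular errors and growing $p$, Yi and Neykov \cite{YN} bounded the error of the Chebyshev estimate under uniform noise. Compton and Schramm \cite{CS} found the optimal rate for symmetric log-concave errors, up to logarithmic factors. Both articles deal with random designs and orders of magnitude.

The scalar equation in \eqref{eq:scalar} is not new. It appears in the work of Bean, Bickel, El Karoui and Yu \cite{BBEY} on optimal M-estimates, for Gaussian designs with $p/n$ tending to a positive constant. In that regime, see \cite{DM} for rigorous results on M-estimates and \cite{BKMMZ} on Bayes estimates, for designs with independent entries. Smoothed Fisher information also appears in finite-sample bounds for a location parameter \cite{GLPV}.

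Two lines of work go beyond such designs. Lei, Bickel and El Karoui \cite{LBE} proved normality of smooth M-estimates for certain fixed designs, without an efficiency bound. Dudeja, Sen and Lu \cite{DSL} proved universality of regularized least squares for deterministic matrices with random signs. Here, we obtain the optimal constant with no randomness in the design.

\subsection{Overview of our results} Theorem~\ref{thm:main} is the main result. Besides Assumption~\ref{asmp:basic}, it needs a growth condition on $J$, leverages $o(\ln^{-2}n)$, and vanishing {\it coherence}, which is a weighted fourth moment of the correlations between fitted values. The coherence may vanish arbitrarily slowly. The theorem states that $\Sigma$ gives the minimax risk for quadratic losses spread over order $p$ directions, and that all contrasts in a subspace of codimension $o(p)$ are asymptotically normal.

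Theorem~\ref{thm:Gauss} concerns the Gaussian variance mixture of \cite{Sarantsev} with $\beta<1$. Under the same moment and leverage conditions, these conclusions hold if and only if the coherence vanishes.

\subsection{Organization of the article} Section 2 interprets equation \eqref{eq:Sigma} and lists open questions. Section 3 states Theorem~\ref{thm:main}, and Section 4 proves Theorem~\ref{thm:Gauss}. Section 5 computes rates and constants, including the efficiency of WLS. The proof of Theorem~\ref{thm:main} occupies Section 6.

\section{Discussion and further research}

\subsection{Estimate choice: Pitman vs WLS} We use the {\it Pitman estimate} $\hat\theta$. This is the mean of the {\it flat posterior}, whose density at $u\in\R^p$ is proportional to $\prod_if(Y_i-x_i^\top u\mid W_i)$. The law of $\hat\theta-\theta$ does not depend on $\theta$, and $\hat\theta$ is minimax for every quadratic loss. The difficulty lies in computing its risk. For the Gaussian variance mixture, $\hat\theta$ is the WLS estimate. For other variance mixtures, WLS can lose a constant factor, found in Example~\ref{ex:mixture}.

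\subsection{Effective variance interpretation} Here is an informal reading of \eqref{eq:Sigma}. The other observations determine $x_i^\top\theta$ up to an error with some variance $v_i$. If many different rows contribute to this error, it is nearly normal. It blurs the singularity of $\eps_i$, so observation $i$ acts as a Gaussian one with variance $1/\FI(v_i)$. Equation \eqref{eq:Sigma} says that WLS with these effective variances reproduces the same $v_i$.

If $\FI$ is a power function, \eqref{eq:Sigma} defines the Lewis position of the rows \cite{Lewis}. Our monotone iteration for it follows the idea of \cite{CP}.

\subsection{Further research} We do not treat unknown error laws, errors which are not conditionally log-concave, or $p$ proportional to $n$. Under our assumptions, some exceptional contrasts are unavoidable, see Example~\ref{ex:oneway}. It would be useful to describe them explicitly. We also do not know whether Theorem~\ref{thm:Gauss} extends to uniform or exponential errors.

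\section{The General Case}

\subsection{Preliminary remarks} We write $I$ for the identity matrix and $\preceq$ for the positive semidefinite order. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The Wasserstein distance of order $q$ is $d_q$. Constants $C$ do not depend on $n$ or $i$.

Marginals and convolutions of log-concave laws are log-concave. A centered log-concave variable $\xi$ satisfies $\E|\xi|^k\le C_k(\E\xi^2)^{k/2}$, see \cite{SW}. Below, $\psi_v$ and $\psi_v'$ are evaluated at $\eps+\sqrt v\,g$ inside expectations. The following identities are standard, see \cite{Villani} for the last one:
\begin{equation}\label{eq:heat}
0\le\psi_v'(y)=\frac1v-\frac{\Var(\eps\mid W,\ \eps+\sqrt v\,g=y)}{v^2}<\frac1v,\qquad
\FI(v)=\E\psi_v',\qquad \FI'(v)=-\E(\psi_v')^2.
\end{equation}
By de Bruijn's identity, adding $\sqrt\delta\,g$ to $\eps$ raises its entropy given $W$ by $\frac12\int_0^\delta\FI(v)\,\mathrm dv$.

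\subsection{Smoothed Fisher information}

\begin{assumption}\label{asmp:growth}
For every $s>1$, we have $\liminf_{v\to0}J(sv)/J(v)>1$.
\end{assumption}

\begin{lemma}\label{lemma:J} Under Assumption~\ref{asmp:basic}:

\textsc{(A)} $\FI$ is decreasing, $|\FI'(v)|\le\FI(v)/v$, and $J$ is an increasing bijection from $(0,\infty)$ to $(0,1)$.

\textsc{(B)} If $W$ is constant, Assumption~\ref{asmp:growth} holds.

\textsc{(C)} If $\eps=\sqrt WZ$ with $Z$ independent of $W>0$, and $G$ is regularly varying at zero with positive index, then Assumption~\ref{asmp:growth} holds.
\end{lemma}

\begin{proof}
\textsc{(A)} Put $a=v\psi_v'\in[0,1)$. The claims on $\FI$ follow from \eqref{eq:heat}, which also gives
$$
J(v)=\E a,\qquad vJ'(v)=\E[a(1-a)]>0.
$$
The Cram\'er--Rao inequality gives $J(v)\ge v/(v+\E\eps^2)$, so $J(\infty)=1$. For constant $W$, the entropy of $\eps$ is finite. Hence $\int_0^1J(v)\,\mathrm dv/v<\infty$ and $J(0+)=0$. For general $W$, apply dominated convergence.

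\textsc{(B)} It suffices to show $\E a\le C\E[a(1-a)]$ when $J(v)$ is below an absolute constant. Rescale so that $v=1$, and write $J=J(1)$. By \eqref{eq:heat}, $-a'$ is the third central moment of a log-concave law with variance at most one. Thus $|a'|\le C_0$ for an absolute $C_0\ge1$. Put $l=1/(4C_0)$, and choose $y_0$ with $a(y_0)+\psi_1^2(y_0)\le2J$.

Let $y_1$ be the first point to the right of $y_0$ where $a=1/2$, if there is one. For small $J$, the interval $[y_1-l,y_1]$ lies to the right of $y_0$. On it, $1/4\le a\le1/2$ and $\psi_1\ge-1$, so $f_1\ge f_1(y_1)/e$. Moreover, $\psi_1(y_1)\ge l/4-\sqrt{2J}\ge l/8$. Therefore,
$$
\int_{y_1}^\infty f_1\le 8f_1(y_1)/l\le C\E[a(1-a)].
$$
The same argument applies to the left of $y_0$. On the remaining interval, $a\le2a(1-a)$.

\textsc{(C)} Let $J_Z$ be the function $J$ for the error $Z$, so that $J(v)=\E J_Z(v/W)$. Fix $s>1$. By (A) and (B), there is $\gamma>0$ with $J_Z(sx)\ge(1+\gamma)J_Z(x)$ for $x\le2$. Hence
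$$
J(sv)-J(v)\ge\gamma\,\E[J_Z(v/W);\,W>v/2].
$$
The remaining part of $J(v)$ is at most $G(v/2)$. For small $v$, this is at most $C(G(v)-G(v/2))$, which is bounded by a constant times the last expectation.
\end{proof}

Iterate Assumption~\ref{asmp:growth} with $s=2$. We get $\alpha,v_0>0$ such that, for $v\le v_0$,
\begin{equation}\label{eq:power}
J(sv)\le Cs^\alpha J(v)\quad(s\le1),\qquad
\frac{J(v)}{J(sv)}\le C\bigl(s^{-\alpha}+J(v)\bigr)\quad(s\ge1).
\end{equation}
The second bound follows from the first if $sv\le v_0$, and from $J(sv)\ge J(v_0)$ otherwise.

\subsection{Computation of the covariance} Let $(h_{ij})=X(X^\top X)^{-1}X^\top$ be the hat matrix. Let $h$ and $h_*$ be the largest and the smallest of the leverages $h_{ii}$. Given a solution of \eqref{eq:Sigma}, put
$$
v_i=x_i^\top\Sigma x_i,\qquad w_i=J(v_i),\qquad z_i=\Sigma^{1/2}x_i/\sqrt{v_i}.
$$
We call $w_i$ the {\it weight} of row $i$. Equation \eqref{eq:Sigma} implies
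\begin{equation}\label{eq:frame}
|z_i|=1,\qquad \sum_iw_iz_iz_i^\top=I,\qquad\sum_iw_i=p.
\end{equation}

\begin{definition}
The {\it coherence} of the design is
$$
\rho=\frac1p\sum_{i,j}w_iw_j(z_i^\top z_j)^4=\frac1p\Bigl\|\sum_iw_iz_i^{\otimes4}\Bigr\|_F^2.
$$
\end{definition}

With squares in place of fourth powers, the first expression equals one. Hence $1/p\le\rho\le1$.

\begin{lemma}\label{lemma:Sigma} Impose Assumption~\ref{asmp:basic}, and let $h<1$.

\textsc{(A)} Equation \eqref{eq:Sigma} has a unique positive definite solution, and $h_*\le w_i\le h$.

\textsc{(B)} If Assumption~\ref{asmp:growth} holds, $h\to0$, and $h\le Ch_*$, then $\rho\le Cn^2p^{-3}\sum_{i,j}h_{ij}^4$. In particular, $\rho\to0$ if in addition $\max_{i\ne j}|h_{ij}|=o(p/n)$.
\end{lemma}

\begin{proof}
\textsc{(A)} Put $\Gamma=(X^\top X)^{-1}$ and $\lambda(x)=J^{-1}(x)/x=1/\FI(J^{-1}(x))$. This function is increasing. If
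$$
\lambda(h_*)\Gamma\preceq\Sigma\preceq\lambda(h)\Gamma,
$$
then $J^{-1}(h_*)\le v_i\le J^{-1}(h)$. So the inverse of the right-hand side of \eqref{eq:Sigma} lies in the same matrix interval, and Brouwer's theorem gives a solution.

Take two solutions and the least $s$ with $\Sigma\preceq s\Sigma'$. If $s>1$, then $\FI(v_i)\ge\FI(sv_i')>\FI(v_i')/s$. Thus $s\Sigma'-\Sigma$ is positive definite, which contradicts the choice of $s$. So $\Sigma\preceq\Sigma'$, and equality follows by symmetry.

\textsc{(B)} By \eqref{eq:power}, $\lambda(h)\le C\lambda(h_*)$. Since $\|\Sigma^{1/2}\Gamma^{-1/2}\|^2\le\lambda(h)$, the tensor form of $\rho$ gives
$$
\rho p\le\lambda(h)^4\sum_{i,j}\frac{w_iw_j}{v_i^2v_j^2}h_{ij}^4\le Ch^{-2}\sum_{i,j}h_{ij}^4.
$$
It remains to use $p/n\le h\le Cp/n$ and $\sum_{i,j}h_{ij}^2=p$.
\end{proof}

\subsection{The main result} The next condition is Huber's leverage condition \cite{Huber}, strengthened by a logarithmic factor.

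\begin{assumption}\label{asmp:lev}
We have $h\ln^2n\to0$.
\end{assumption}

For $c\in\R^p\setminus\{0\}$, let $\nu_c$ be the law of $c^\top(u-\hat\theta)/\sqrt{c^\top\Sigma c}$ when $u$ is drawn from the flat posterior.

\begin{theorem}\label{thm:main}
Impose Assumptions~\ref{asmp:basic},~\ref{asmp:growth},~\ref{asmp:lev}, and let $\rho\to0$.

\textsc{(A)} The Pitman estimate satisfies
$$
\bigl\|\Sigma^{-1/2}\,\E[(\hat\theta-\theta)(\hat\theta-\theta)^\top]\,\Sigma^{-1/2}-I\bigr\|_1=o(p).
$$
For nonzero matrices $Q\succeq0$ with $\|\Sigma^{1/2}Q\Sigma^{1/2}\|\le C\tr(Q\Sigma)/p$, the minimax risk over all estimates is
$$
\inf_{\tilde\theta}\sup_{\theta\in\R^p}\E\bigl[(\tilde\theta-\theta)^\top Q(\tilde\theta-\theta)\bigr]\sim\tr(Q\Sigma).
$$

\textsc{(B)} There are nonrandom subspaces $L\subseteq\R^p$ of codimension $o(p)$ such that
$$
\sup_{c\in L\setminus\{0\}}\E\,d_2^2\bigl(\nu_c,\N(0,1)\bigr)\to0.
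$$
In particular, for every sequence of nonzero $c\in L$,
$$
\frac{c^\top(\hat\theta-\theta)}{\sqrt{c^\top\Sigma c}}\stackrel{d}{\to}\N(0,1).
$$
\end{theorem}

Part (B) covers most fitted values. Indeed, let $\bar A_0$ be the normalized covariance in (A), and let $\Pi$ project onto the orthogonal complement of $\Sigma^{1/2}L$. By \eqref{eq:frame} and (A),
\begin{equation}\label{eq:most}
\sum_iw_i(\Pi z_i)^\top(I+\bar A_0)\Pi z_i=\tr\bigl(\Pi(I+\bar A_0)\bigr)=o(p).
\end{equation}
So $x_i^\top(\hat\theta-\theta)/\sqrt{v_i}$ is asymptotically standard normal outside a set of rows of total weight $o(p)$. The same argument covers all but $o(p)$ coordinates of $\hat\theta$, if the correlation matrix of $\Sigma$ has bounded norm.

\section{The Gaussian Case}

Let $\eps=\sqrt WZ$, with $Z\sim\N(0,1)$ independent of $W>0$. Then $\hat\theta$ is the WLS estimate, and
$$
\FI(v)=\E\frac1{W+v}.
$$
Here the condition on the coherence cannot be weakened.

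\begin{theorem}\label{thm:Gauss}
In this model, let $\E W^2<\infty$, and let $G$ be regularly varying at zero with index $\beta\in(0,1)$. Impose Assumption~\ref{asmp:lev}. Then conclusions \textsc{(A)} and \textsc{(B)} of Theorem~\ref{thm:main} both hold if and only if $\rho\to0$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Lemma~\ref{lemma:J}(C). Conversely, suppose (A) and (B) hold, but $\rho\ge4b>0$ along a subsequence.

Put $\omega_j=W_j/v_j$. The flat posterior of $\Sigma^{-1/2}\theta$ is Gaussian, with covariance
$$
A=\Bigl(\sum_jz_jz_j^\top/\omega_j\Bigr)^{-1}.
$$
By (B), $\E|c^\top Ac-1|\to0$ uniformly over unit vectors $c\in\Sigma^{1/2}L$. Apply polarization and \eqref{eq:most}. After discarding rows of total weight $o(p)$, we get
\begin{equation}\label{eq:pairs}
z_i^\top Az_j-z_i^\top z_j\to0\quad\text{in probability,}
\end{equation}
uniformly over the remaining $i,j$.

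Since $\sum_jw_j(z_i^\top z_j)^2=1$, the discarded rows contribute $o(1)$ to $\rho$. So some remaining $i$ has $\sum_jw_j(z_i^\top z_j)^4\ge2b$, with the sum over remaining $j$. Therefore, the set $D$ of remaining $j$ with $(z_i^\top z_j)^2\ge b$ has weight at least $b$.

Let $A_j$ be the matrix $A$ computed without row $j$. We have $\omega_j\to\infty$ in probability, uniformly in $j$, and
$$
A_j=A+\frac{Az_jz_j^\top A}{\omega_j-z_j^\top Az_j},\qquad
A=A_j-\frac{A_jz_jz_j^\top A_j}{\omega_j+z_j^\top A_jz_j}.
$$
By the first formula, \eqref{eq:pairs} also holds for $A_j$ on the pairs $(i,i)$, $(i,j)$, $(j,j)$. The matrix $A_j$ is independent of the event $E_j=\{\omega_j\le1\}$. Put $F=\{z_i^\top Az_i\le1-b/3\}$. The second formula now gives $\PP(F\mid E_j)\to1$, uniformly in $j\in D$.

Let $\lambda=\sum_{j\in D}\PP(E_j)=\sum_{j\in D}G(v_j)$. By Lemma~\ref{lemma:RV} below, $G(v_j)\ge w_j/C$, so $\lambda$ is bounded away from zero. The events $E_j$ are independent, and the Cauchy--Schwarz inequality gives
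$$
(1-o(1))\lambda\le\E\Bigl[1_F\sum_{j\in D}1_{E_j}\Bigr]\le\sqrt{\PP(F)(\lambda+\lambda^2)}.
$$
But $\PP(F)\to0$ by \eqref{eq:pairs}, a contradiction.
\end{proof}

\section{Convergence Rates}

\subsection{Equal leverages} Let $h_{ii}=p/n$ for all $i$. Then $\rho=n^2p^{-3}\sum h_{ij}^4$ does not depend on the error law. Under the conditions of Theorem~\ref{thm:main}, the minimax risk for the fitted values is
\begin{equation}\label{eq:risk}
\mathcal R_n:=\inf_{\tilde\theta}\sup_\theta\frac1n\E|X(\tilde\theta-\the)|^2\sim J^{-1}(p/n).
\end{equation}

\begin{example}[Designs]\label{ex:designs}
If $X$ is a $\pm1$ orthogonal array of strength four, then $\rho=(3p-2)/p^2$.

For trigonometric regression, take the columns $\cos(2\pi\lambda i/n)$ and $\sin(2\pi\lambda i/n)$, with $\lambda$ in a set $\Lambda$ of integers from $(0,n/2)$. Then $p=2|\Lambda|$ and
$$
\rho=p^{-3}\,\#\{\lambda_1,\ldots,\lambda_4\in\Lambda\cup(-\Lambda):\ \lambda_1+\lambda_2\equiv\lambda_3+\lambda_4\pmod n\}.
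$$
By the divisor bound, this tends to zero for the first $k$ squares, if $k\to\infty$ and $n>4k^2$. It stays away from zero for the first $k$ integers.
\end{example}

\begin{lemma}\label{lemma:RV}
Let $\eps=\sqrt WZ$, where $Z$ is log-concave, independent of $W$, and has finite Fisher information. Let $\FI_Z$ be its smoothed Fisher information. If $G$ is regularly varying at zero with index $\beta\in(0,1)$, then, as $v\to0$,
$$
J(v)\sim K_\beta(Z)G(v),\qquad K_\beta(Z)=\beta\int_0^\infty x^{-\beta}\FI_Z(x)\,\mathrm dx.
$$
For $Z\sim\N(0,1)$, this constant is $\pi\beta/\sin(\pi\beta)$.
\end{lemma}

\begin{proof}
We have $J(v)=\E J_Z(v/W)=\int_0^\infty G(v/x)\,\mathrm dJ_Z(x)$, and $G(v/x)/G(v)\to x^{-\beta}$. Fix $\beta'\in(\beta,1)$. By Potter's bound \cite[Theorem 1.5.6]{BGT}, this ratio is at most $C(1+x^{-\beta'})$. This function is integrable, because $J_Z(x)\le Cx$. Pass to the limit and integrate by parts. For Gaussian $Z$, use $\FI_Z(x)=1/(1+x)$.
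\end{proof}

\subsection{Examples} In Examples~\ref{ex:mixture} and~\ref{ex:uniform}, the leverages are equal, $p\ln^2n=o(n)$, and $\rho\to0$.

\begin{example}[Observed variances]\label{ex:mixture}
In Lemma~\ref{lemma:RV}, let $\E Z=0$, $\E Z^2=1$ and $\E W^2<\infty$. Then
$$
\mathcal R_n\sim K_\beta(Z)^{-1/\beta}\,G^{-1}(p/n).
$$
This is the rate from \cite{Sarantsev} with $n/p$ in place of $n$, now with the optimal constant.

The covariance of the WLS estimate does not depend on the law of $Z$, so its risk is given by the Gaussian case. Hence the ratio of the minimax risk to the WLS risk tends to
$$
\left(\frac{\pi\beta}{K_\beta(Z)\sin(\pi\beta)}\right)^{1/\beta}.
$$
By the Cram\'er--Rao inequality, $\FI_Z(x)\ge1/(1+x)$, with equality only for Gaussian $Z$. So WLS is asymptotically efficient exactly when $Z$ is Gaussian.

For an example with $\beta=1$, take standard exponential $W$ and Gaussian $Z$. Then $\FI(v)\sim\ln(1/v)$, and $\mathcal R_n\sim p/(n\ln(n/p))$.
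\end{example}

\begin{example}[Uniform and exponential errors]\label{ex:uniform}
Let $\varphi,\Phi$ be the standard normal density and distribution function. For uniform errors on $[-1,1]$ and for standard exponential errors, $f_v(y)$ equals, respectively,
$$
\frac12\Phi\Bigl(\frac{y+1}{\sqrt v}\Bigr)-\frac12\Phi\Bigl(\frac{y-1}{\sqrt v}\Bigr),\qquad
e^{v/2-y}\,\Phi\Bigl(\frac{y-v}{\sqrt v}\Bigr).
$$
Rescaling near each jump gives, in both cases, $J(v)\sim K_0\sqrt v$, where $K_0=\int_\R\varphi^2/\Phi\approx0.903$. Therefore,
$$
\mathcal R_n\sim K_0^{-2}(p/n)^2,\qquad K_0^{-2}\approx1.23.
$$
\end{example}

\begin{example}[A coherent design]\label{ex:oneway}
The balanced one-way layout has $\rho=1$. For uniform errors, the Pitman estimate consists of the group midranges. For exponential errors, it consists of the shifted group minima. As $n/p\to\infty$, we get $\mathcal R_n\sim2(p/n)^2$ and $\mathcal R_n\sim(p/n)^2$, respectively. So without incoherence, \eqref{eq:risk} can fail in either direction.

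Adding one large group, with its own parameter, to an incoherent design preserves $\rho\to0$. The new coordinate is not asymptotically normal. Thus we cannot always take $L=\R^p$ in Theorem~\ref{thm:main}.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Overview of the proof} We introduce a weak Gaussian prior, which gives the posterior a Poincar\'e inequality. Lemma~\ref{lemma:linear} uses it to linearize functions of most fitted values. In Lemma~\ref{lemma:core}, we slightly degrade the data and derive an approximate version of \eqref{eq:Sigma}. This is a leave-one-out argument, as in \cite{EBBLY}, with a random subsample in place of a random design. Lemma~\ref{lemma:solve} solves this equation. Lemma~\ref{lemma:flat} removes the prior, by showing that it is worth no more than a small share of the data.

{\it Normalization.} Replace $\theta$ by $\Sigma^{-1/2}\theta$, and divide $Y_i$ and $\eps_i$ by $\sqrt{v_i}$. The model becomes $Y_i=z_i^\top\theta+\eps_i$, with $\Sigma=I$. The $i$th error now has
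$$
J_i(s)=J(sv_i),\qquad\FI_i(s)=J_i(s)/s,\qquad J_i(1)=w_i.
$$
By Lemma~\ref{lemma:Sigma}, $\max v_i\to0$. By \eqref{eq:frame}, the map $(a_i)\mapsto\sum\sqrt{w_i}a_iz_i$ has norm one. Thus, for any numbers or vectors $b_i$,
\begin{equation}\label{eq:Bessel}
\Bigl\|\sum_iw_iz_ib_i^\top\Bigr\|_F^2\le\sum_iw_i|b_i|^2.
\end{equation}

{\it Flat and Gaussian priors.} Let $\theta^0$ be the ordinary least squares estimate for \eqref{eq:model}, written in the new coordinates, and put $e=\theta^0-\theta$. Let $\mathcal F$ be generated by the residuals and by $W_1,\ldots,W_n$. Given $\mathcal F$, the density of $e$ at $y$ is proportional to the likelihood at $\theta^0-y$. Hence $\theta-\hat\theta=\E[e\mid\mathcal F]-e$, and the centered flat posterior is the law of $\theta-\hat\theta$ given $\mathcal F$.

For $R\succeq0$, let $\bar A_R$ be the expected conditional covariance of $e$ given $\mathcal F$ and $R^{1/2}e+g$. Here $g\sim\N(0,I)$ is independent of the data. Then $\bar A_R$ decreases in $R$, and $\bar A_0$ is the covariance of $\hat\theta$.

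For invertible $R$, the matrix $\bar A_R$ is also the expected posterior covariance under the prior $\N(0,R^{-1})$. Indeed, up to a shift and a reflection, both conditional densities are proportional to
\begin{equation}\label{eq:shifted}
\exp\bigl(-|R^{1/2}u+g|^2/2\bigr)\prod_if_i(\eps_i-z_i^\top u\mid W_i).
\end{equation}
Here $f_i$ is the conditional density of $\eps_i$, and $g=R^{1/2}\theta$ in the Bayesian model.

{\it Standard tools.} Let $A(r)$ be the conditional covariance of a vector $e$ with $\E|e|^4<\infty$, given $\sqrt r\,e+g$ and other data, where $g$ is independent of both. Then, see \cite{PP},
\begin{equation}\label{eq:mmse}
-\frac{\mathrm d}{\mathrm dr}\E\tr A(r)=\E\tr A(r)^2\le\E|e|^4.
\end{equation}
In particular, $\bar A_{rI}\to\bar A_0$ as $r\to0$. This proves that $\hat\theta$ is minimax for quadratic losses.

Let $\pi$ be a law on $\R^p$ whose density is $\exp(-r|u|^2/2)$ times a log-concave function. Write $\av{\cdot}$ for integration against $\pi$, and $m,A$ for its mean and covariance. Put $s_i=z_i^\top u$. Let $\mu_i$ be the law of $s_i$, and $V_i=z_i^\top Az_i$ its variance. The Poincar\'e, transportation and logarithmic Sobolev inequalities \cite{BGL} give
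\begin{gather}
\Var_\pi F\le r^{-1}\av{|\nabla F|^2},\qquad A\preceq I/r,\label{eq:P}\\
|m'-m|^2\le\frac2r\int\ln\frac{\mathrm d\pi'}{\mathrm d\pi}\,\mathrm d\pi'
\le\frac1{r^2}\int\Bigl|\nabla\ln\frac{\mathrm d\pi'}{\mathrm d\pi}\Bigr|^2\mathrm d\pi'.\label{eq:T}
\end{gather}
Here $m'$ is the mean of another law $\pi'$, and the last inequality is for smooth density ratios. From $A\preceq I/r$ we also get $|\Cov_\pi(u,F)|^2\le r^{-1}\Var_\pi F$.

\subsection{Linearization along incoherent rows} The next lemma is a relative of Sudakov's theorem on typical projections \cite{Sudakov}, with the uniform measure on the sphere replaced by the weighted rows. Its proof applies \eqref{eq:P} twice, in the spirit of \cite{Chatterjee}.

\begin{lemma}\label{lemma:linear} Let $\pi$ be as above.

\textsc{(A)} Take functions $\phi_i$ with $\av{\phi_i'(s_i)^2}\le1$ and $\av{\phi_i''(s_i)^2}\le1$. Then
$$
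\sum_iw_i\bigl|\Cov_\pi(u,\phi_i(s_i))-\av{\phi_i'(s_i)}Az_i\bigr|^2\le r^{-5/2}\rho^{1/4}p.
$$

\textsc{(B)} For fixed $r$, uniformly in $\pi$, we have $\sum_iw_id_2^2\bigl(\mu_i,\N(\av{s_i},V_i)\bigr)=o(p)$.
\end{lemma}

\begin{proof}
\textsc{(A)} Subtracting linear functions, we can assume $\av{\phi_i'(s_i)}=0$. Put $b_i=\Cov_\pi(u,\phi_i(s_i))$. For a unit vector $c$ and numbers $a_i$, \eqref{eq:P} and \eqref{eq:Bessel} give
$$
\sum_iw_ia_i\,c^\top b_i=\Cov_\pi\Bigl(c^\top u,\sum_iw_ia_i\phi_i(s_i)\Bigr)\le\frac1r\Bigl(\sum_iw_ia_i^2\Bigr)^{1/2}.
$$
Thus $\sum w_ib_ib_i^\top\preceq r^{-2}I$, and so $\sum_{i,j}w_iw_j(b_i^\top b_j)^2\le r^{-4}p$.

Consider the vector field $\Psi(u)=\sum w_i\phi_i(s_i)b_i$. Its Jacobian has mean zero. Apply \eqref{eq:P} to the entries of $\Psi$, and then to the entries of its Jacobian:
\begin{align*}
\av{|\Psi-\av\Psi|^2}&\le r^{-2}\Bigl\langle\Bigl\|\sum_iw_i\phi_i''(s_i)\,b_i\otimes z_i\otimes z_i\Bigr\|_F^2\Bigr\rangle\\
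&\le r^{-2}\sum_{i,j}w_iw_j|b_i^\top b_j|(z_i^\top z_j)^2\le r^{-4}\rho^{1/2}p.
\end{align*}
Finally, $\sum w_i|b_i|^2=\av{(u-m)^\top(\Psi-\av\Psi)}$ and $\av{|u-m|^2}\le p/r$. The Cauchy--Schwarz inequality proves (A).

\textsc{(B)} Let $\eta_i$ be the supremum of $|\Cov_\pi(s_i,\phi(s_i))-V_i\av{\phi'(s_i)}|$ over $|\phi'|,|\phi''|\le1$. By (A), $\sum w_i\eta_i^2=o(p)$. Stein's bound \cite[Lemma 2.4]{CGS} states that
$$
d_1(\xi,\N(0,1))\le\sup\{|\E[\phi'(\xi)-\xi\phi(\xi)]|:\ |\phi'|\le1,\ |\phi''|\le2\}.
$$
Apply it to the standardized $s_i$, and recall that $V_i\le1/r$. The $d_1$ distance between the two laws in (B) is at most
$$
\min(C\eta_i/V_i,\,2\sqrt{V_i})\le C\eta_i^{1/3}.
$$
Their $d_4$ distance is bounded, by log-concavity. On the line, $d_2^2\le d_1^{2/3}d_4^{4/3}$. Summing with weights $w_i$ and using Jensen's inequality, we get (B).
\end{proof}

\subsection{An equation for the posterior covariance} Fix $r,t,\delta\in(0,1)$; constants in this subsection may depend on them. Let $R=rI+P$, where $P$ is a nonrandom orthogonal projection, possibly zero.

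Define the {\it degraded experiment} as follows. Draw $\theta\sim\N(0,R^{-1})$. Put each index into a set $S$ independently with probability $t$. Observe $S$ and, for $i\in S$, the variables $W_i$ and
$$
y_i=z_i^\top\theta+\tilde\eps_i,\qquad\tilde\eps_i=\eps_i+\sqrt\delta\,g_i,
$$
where $g_i$ are independent standard normal. Let $\pi$ be the posterior, and $\bar A=\E A$. For $B\succeq0$, define
$$
\M(B)=\Bigl(R+t\sum_i\FI_i(\delta+z_i^\top Bz_i)z_iz_i^\top\Bigr)^{-1}.
$$

\begin{lemma}\label{lemma:core}
We have $\|\bar A-\M(\bar A)\|_F=o(\sqrt p)$.
\end{lemma}

\begin{proof}
Let $\tilde f_i$ be the density of $\tilde\eps_i$ given $W_i$, and $\psi_i=-\tilde f_i'/\tilde f_i$. We suppress $W_i$ in the notation, but expectations include it. We have $0\le\psi_i'\le1/\delta$ and $\E\psi_i^2=\FI_i(\delta)\le w_i/\delta$. Integration by parts gives $\E\psi_i^{2k}=(2k-1)\E[\psi_i^{2k-2}\psi_i']$. Therefore, with all functions evaluated at $\tilde\eps_i$,
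\begin{equation}\label{eq:moments}
\E\bigl[\psi_i^2+\psi_i^4+\psi_i^6+(\psi_i')^2\bigr]\le Cw_i.
\end{equation}

For $i\notin S$, the superscript $+i$ refers to the posterior after adding observation $i$. Put $\Delta_i=m^{+i}-m$. Let $\E'$ denote expectation given the current data. Under $\E'$, we have $\theta\sim\pi$, and $(W_i,\tilde\eps_i)$ is independent of $\theta$. For functionals $F_i$ of the subsample and the errors,
\begin{equation}\label{eq:swap}
\E\sum_{i\in S}F_i(S)=\frac t{1-t}\E\sum_{i\notin S}F_i(S\cup\{i\}).
\end{equation}

{\it Step 1. The effect of a new observation.} We claim that, for $F\in L^2(\pi)$,
\begin{equation}\label{eq:fresh}
\sum_{i\notin S}\E'\bigl(\av F^{+i}-\av F\bigr)^2\le C\Var_\pi F.
\end{equation}
Write $a_i(y_i)=\av F^{+i}-\av F$ and $\bar a_i(s)=\E'a_i(s+\tilde\eps_i)$. Then $\E'a_i^2=\Cov_\pi(F,\bar a_i(s_i))$. Also,
$$
\bar a_i'(s)=\E'[a_i(s+\tilde\eps_i)\psi_i(\tilde\eps_i)],\qquad\text{so}\qquad\av{\bar a_i'(s_i)^2}\le Cw_i\E'a_i^2.
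$$
By \eqref{eq:P} and \eqref{eq:Bessel}, $\Var_\pi\sum\bar a_i(s_i)\le C\sum\E'a_i^2$. The Cauchy--Schwarz inequality gives \eqref{eq:fresh}.

Apply \eqref{eq:fresh} to linear $F$. Also, \eqref{eq:T} gives $|\Delta_i|^2\le r^{-2}\av{\psi_i^2(y_i-s_i)}^{+i}$. With \eqref{eq:moments}, we get
\begin{equation}\label{eq:Delta}
\sum_{i\notin S}\E'\Delta_i\Delta_i^\top\preceq CI,\qquad\sum_{i\notin S}\E'|\Delta_i|^6\le Cp.
\end{equation}

{\it Step 2. Most posterior variances are nearly nonrandom.} We show
\begin{equation}\label{eq:conc}
\sum_iw_i\Var V_i=o(p).
\end{equation}
Take a symmetric $B$ with $\|B\|_F=1$, and put $F_B=(u-m)^\top B(u-m)$. By \eqref{eq:P}, $\Var_\pi F_B\le4/r^2$.

As in \eqref{eq:shifted}, $A$ is a function of the independent variables $g=R^{1/2}\theta$ and $(1_{i\in S},W_i,\tilde\eps_i)$, $i\le n$. We bound $\Var\tr(BA)$ by the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. The gradient of $\tr(BA)$ in $g$ is $-R^{1/2}\Cov_\pi(u,F_B)$, which is bounded. By the Gaussian Poincar\'e inequality, $g$ contributes at most $C$. For the other variables, compare with the posterior which omits observation $i$, and use
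$$
\tr\bigl(B(A^{+i}-A)\bigr)=\av{F_B}^{+i}-\av{F_B}-\Delta_i^\top B\Delta_i.
$$
By \eqref{eq:swap} and \eqref{eq:fresh},
$$
\Var\tr(BA)\le C+C\,\E\sum_{i\notin S}(\Delta_i^\top B\Delta_i)^2.
$$

Now take orthonormal symmetric matrices $B_1,\ldots,B_N$. Put $D=\sum B_k^2$, so that $\tr D=N$. The sum $\sum_k(\Delta^\top B_k\Delta)^2$ is bounded both by $|\Delta|^4$ and by $|\Delta|^2\Delta^\top D\Delta$. Hence it is at most $|\Delta|^3(\Delta^\top D\Delta)^{1/2}$. From \eqref{eq:Delta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:N}
\sum_{k\le N}\Var\tr(B_kA)\le C(N+\sqrt{pN}).
\end{equation}

Consider the quadratic form $B\mapsto\sum w_i(z_i^\top Bz_i)^2$ on symmetric matrices. It is at most $\sum w_i|Bz_i|^2=\|B\|_F^2$, so its eigenvalues lie in $[0,1]$. The sum of their squares is $\rho p$. Thus at most $\rho^{1/3}p$ of them exceed $\rho^{1/3}$. Use \eqref{eq:N} for the corresponding eigenvectors, and $\E\|A-\bar A\|_F^2\le p/r^2$ for the others. This bounds the sum in \eqref{eq:conc} by $C\rho^{1/6}p$.

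{\it Step 3. The Fisher information of a new observation.} Put
$$
q_i=\mu_i*\tilde f_i,\qquad\chi_i=-q_i'/q_i,\qquad\iota_i=\E'\chi_i^2(y_i).
$$
We claim
\begin{equation}\label{eq:iota}
|\iota_i-\FI_i(\delta+V_i)|\le Cw_i\,d_2\bigl(\mu_i,\N(\av{s_i},V_i)\bigr).
\end{equation}
Take an optimal coupling $(\xi,\xi+\zeta)$ of these two laws, independent of $(W_i,\tilde\eps_i)$. For $\tau\in[0,1]$, let $q$ be the density of $y=\xi+\tau\zeta+\tilde\eps_i$ given $W_i$, and $\chi=-q'/q$. Then $\chi(y)=\E[\psi_i(\tilde\eps_i)\mid W_i,y]$. So its second and fourth moments are at most $Cw_i$. We have
$$
\partial_\tau\bigl((q')^2/q\bigr)=-2\chi\,\partial_\tau q'-\chi^2\partial_\tau q,\qquad\tilde f_i''/\tilde f_i=\psi_i^2-\psi_i'.
$$
Therefore, the expected integral of $|\partial_\tau((q')^2/q)|$ is at most
$$
\E\bigl[|\zeta|\bigl(2|\chi(y)|\,|\psi_i^2-\psi_i'|+\chi^2(y)|\psi_i|\bigr)\bigr]\le Cw_i(\E\zeta^2)^{1/2}.
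$$
Here we used the Cauchy--Schwarz inequality, independence of $\zeta$ and $(W_i,\tilde\eps_i)$, and \eqref{eq:moments}. Integration over $\tau$ proves \eqref{eq:iota}.

By Lemma~\ref{lemma:J}(A), $|\FI_i'|\le w_i/\delta^2$ on $[\delta,\infty)$. Put $\bar\iota_i=\FI_i(\delta+z_i^\top\bar Az_i)$. Lemma~\ref{lemma:linear}(B), \eqref{eq:conc} and \eqref{eq:iota} give
\begin{equation}\label{eq:iotabar}
\E\sum_{i\notin S}(\iota_i-\bar\iota_i)^2/w_i=o(p).
\end{equation}

{\it Step 4. Integration by parts.} The logarithmic gradient of the posterior density is
$$
-Ru+\sum_{i\in S}\psi_i(y_i-s_i)z_i.
$$
Its covariance with $u$ is $-I$. Also, $\partial m/\partial y_i=-\Cov_\pi(u,\psi_i(y_i-s_i))$, which is bounded by \eqref{eq:P}. Hence
\begin{equation}\label{eq:parts}
I=RA+\sum_{i\in S}z_i(\partial m/\partial y_i)^\top.
\end{equation}
For $i\notin S$, put $\ell_i(s)=\E'\chi_i(s+\tilde\eps_i)$. Integrate by parts against $q_i$:
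$$
\E'[\partial m^{+i}/\partial y_i]=\E'[m^{+i}\chi_i(y_i)]=\E'[\theta\,\chi_i(y_i)]=\Cov_\pi(u,\ell_i(s_i)).
$$
The density $q_i$ is a log-concave density convolved with $\N(0,\delta)$. So $0\le\chi_i'\le1/\delta$, and
$$
\av{\ell_i'(s_i)}=\E'\chi_i'(y_i)=\iota_i\le Cw_i.
$$
Moreover,
$$
\ell_i'(s)=\E'[\chi_i(s+\tilde\eps_i)\psi_i(\tilde\eps_i)],\qquad
\ell_i''(s)=\E'[\chi_i'(s+\tilde\eps_i)\psi_i(\tilde\eps_i)].
$$
Thus $\av{\ell_i'(s_i)^2}+\av{\ell_i''(s_i)^2}\le Cw_i^2$, and Lemma~\ref{lemma:linear}(A) applies to $\ell_i/(Cw_i)$.

Take the expectation of \eqref{eq:parts}, and use \eqref{eq:swap} and \eqref{eq:Bessel}. Up to an error $o(\sqrt p)$ in the Frobenius norm,
$$
I=R\bar A+\frac t{1-t}\E\sum_{i\notin S}\iota_iz_iz_i^\top A.
$$
Since $\|A\|\le1/r$, \eqref{eq:iotabar} and \eqref{eq:Bessel} let us replace $\iota_i$ by $\bar\iota_i$. Next, we can replace $1_{i\notin S}$ by $1-t$, because
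$$
\E\Bigl\|\sum_i(1_{i\notin S}-1+t)\bar\iota_iz_iz_i^\top\Bigr\|_F^2\le\sum_i\bar\iota_i^2\le Chp.
$$
We obtain $\|I-\M(\bar A)^{-1}\bar A\|_F=o(\sqrt p)$. Multiply by $\M(\bar A)$, whose norm is at most $1/r$.
\end{proof}

\subsection{Solving the equation} Fix $\eta\in(0,1/4)$. By Assumption~\ref{asmp:growth}, there is $\gamma\in(0,\eta)$ such that, for large $n$ and all $i$,
\begin{equation}\label{eq:gamma}
J_i(1+\eta)\ge(1+\gamma)w_i,\qquad J_i(1-\eta)\le(1-\gamma)w_i.
\end{equation}
Let $M(t,r)$ be the Bayes risk $\E\tr A$ in the experiment above with $P=0$ and no added noise. Thus $M(1,r)=\tr\bar A_{rI}$, and $M$ decreases in $t$.

\begin{lemma}\label{lemma:solve}
\textsc{(A)} For fixed $r\in(0,1)$ and $t=1-\gamma/4$, we have $M(t,r)\le(1+\eta+o(1))p$.

\textsc{(B)} Let $r=\gamma/2$. Suppose the rows with $z_i^\top Pz_i>r$ have total weight $o(p)$. Then
$$
\bar A_{rI+P}\succeq(1-2\eta)(I+P)^{-1}-E_n,\qquad\|E_n\|_1=o(p).
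$$
\end{lemma}

\begin{proof}
By \eqref{eq:Bessel} and the bound on $\FI_i'$, the map $\M$ is Lipschitz in the Frobenius norm, with a constant independent of $n$. So Lemma~\ref{lemma:core} extends to each fixed iterate:
\begin{equation}\label{eq:iterate}
\|\bar A-\M^k(\bar A)\|_1\le\sqrt p\,\|\bar A-\M^k(\bar A)\|_F=o(p).
\end{equation}

\textsc{(A)} Take $P=0$ and $\delta=\gamma/4$. If $0\preceq B\preceq\lambda I$ with $\lambda\ge1+\eta$, then \eqref{eq:gamma} gives
$$
\M(B)\preceq\frac{\lambda+\delta}{t(1+\gamma)}I\preceq\frac{1+\gamma/4}{1+\gamma/2}\,\lambda I.
$$
Since $\bar A\preceq I/r$, we get $\M^k(\bar A)\preceq(1+\eta)I$ for some $k$ independent of $n$. Adding noise increases the risk, so $M(t,r)\le\tr\bar A$. Now apply \eqref{eq:iterate}.

\textsc{(B)} Take any $\delta\le\eta$ and $t\in(0,1)$. Remove the exceptional rows from the sum defining $\M$. By \eqref{eq:Bessel}, this changes $\M$ by $o(\sqrt p)$ in the Frobenius norm, so \eqref{eq:iterate} still holds.

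Suppose $B\succeq\lambda(I+P)^{-1}$, with $\lambda\ge0$ and $\lambda+\delta\le1-\eta$. The remaining rows satisfy $\delta+z_i^\top Bz_i\ge(1-r)(\lambda+\delta)$. By \eqref{eq:gamma},
$$
\M(B)^{-1}\preceq P+rI+\frac{1-2r}{(1-r)(\lambda+\delta)}I\preceq\frac{I+P}{\lambda+\delta}.
$$
So each iteration raises $\lambda$ by $\delta$. Starting from $\lambda=0$, we get $\M^k(\bar A)\succeq(1-2\eta)(I+P)^{-1}$ for some $k\le1/\delta$. This proves the claim with $\bar A$ in place of $\bar A_R$.

We restore the full data in two steps. In each step, the expected covariance decreases by a positive semidefinite matrix, whose trace is the mean squared change of the posterior mean.

First, reveal $(W_i,y_i)$ for $i\notin S$. By the second bound in \eqref{eq:T}, this trace is at most
$$
r^{-2}\,\E\Bigl|\sum_{i\notin S}\psi_i(\tilde\eps_i)z_i\Bigr|^2\le\frac{(1-t)p}{r^2\delta}.
$$
Next, reveal $Y=(Y_i)$. By the first bound in \eqref{eq:T}, the trace is at most $2/r$ times the information gained about $\theta$. Write $H$ for entropy given $W_1,\ldots,W_n$, and $y=(y_i)$. Since $H(y)\ge H(Y)$, this information equals
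$$
H(Y)-H(y)+\sum_i\bigl(H(\tilde\eps_i)-H(\eps_i)\bigr)\le\frac12\sum_i\int_0^\delta J_i(s)\frac{\mathrm ds}s\le C\delta^\alpha p.
$$
We used de Bruijn's identity and \eqref{eq:power}; here $C$ depends only on the error law. Choose $\delta$ small, and then $t$ close to one. This makes $\|\bar A-\bar A_R\|_1/p$ arbitrarily small. Since $\bar A_R$ does not depend on $\delta$ or $t$, (B) follows.
\end{proof}

\subsection{Removing the prior}

\begin{lemma}\label{lemma:flat}
We have $\tr\bar A_0\le(1+o(1))p$.
\end{lemma}

\begin{proof}
In this proof, constants do not depend on $r$ or $t$.

{\it Step 1. A polynomially weak prior.} The rows with $w_i\le1/(2n)$ contribute at most $I/2$ to \eqref{eq:frame}. For the other rows, \eqref{eq:power} gives $\FI(v_i)\le1/v_i\le Cn^{1/\alpha}$. In the original coordinates, we get $\Sigma^{-1}\preceq Cn^{1/\alpha}X^\top X$. Hence $|e|^2$ is at most $Cn^{1/\alpha}$ times the sum of the squared original errors, and $\E|e|^4\le Cn^{2+2/\alpha}$. With $r_0=n^{-3-2/\alpha}$, \eqref{eq:mmse} gives
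\begin{equation}\label{eq:start}
\tr\bar A_0\le M(1,r_0)+o(1).
\end{equation}

{\it Step 2. A nearly unbiased statistic.} Consider the experiment defining $M(t,r)$, and keep the notation $\E',\Delta_i$. For $i\notin S$ and $v\ge1/r$, we claim
\begin{equation}\label{eq:gain}
|Az_i|^2\le\frac C{\FI_i(v)}\E'|\Delta_i|^2+\frac{CV_i^2}{rv}.
\end{equation}
Let $\xi=\eps_i+\sqrt v\,g_i$, and let $\psi$ be minus the logarithmic derivative of its density given $W_i$. Define
$$
\phi(x)=\frac{\E\psi(x+\xi)}{\FI_i(v)},\qquad k(x)=\frac{\E\psi^2(x+\xi)}{\FI_i(v)}.
$$
Then $\phi(0)=0$ and $\phi'(0)=k(0)=1$. Since $0\le\psi'\le1/v$, integration by parts gives
$$
v\,\E\psi'(x+\xi)^2\le\E\psi'(x+\xi)=\E[\psi(x+\xi)\psi(\xi)]\le\FI_i(v)\sqrt{k(x)}.
$$
Also, $\FI_i(v)\phi''(x)=\E[\psi'(x+\xi)\psi(\xi)]$. By the Cauchy--Schwarz inequality,
$$
|k'|\le2k^{3/4}/\sqrt v,\qquad|\phi''|\le k^{1/4}/\sqrt v.
$$
Consequently,
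$$
k(x)^{1/4}\le1+\frac{|x|}{2\sqrt v},\qquad|\phi(x)-x|\le\frac{x^2}{\sqrt v}+\frac{|x|^3}v.
$$

The variable $\bar s=s_i-\av{s_i}$ is log-concave, with variance $V_i\le v$. Therefore, the statistic
$$
a=\psi(Y_i-\av{s_i}+\sqrt v\,g_i)/\FI_i(v)
$$
has $\E'a^2\le C/\FI_i(v)$. Likewise, $\av{(\phi(\bar s)-\bar s)^2}\le CV_i^2/v$. Now \eqref{eq:gain} follows from
$$
Az_i=\E'[\Delta_ia]-\Cov_\pi(u,\phi(\bar s)-\bar s).
$$

{\it Step 3. Exchanging the prior for data.} Put $\kappa(r)=r^{\alpha/2}+\sqrt h$. This is at most one for small $r$ and large $n$. Take $v=1/(r\kappa(r))$. By \eqref{eq:power},
$$
w_i/\FI_i(v)\le Cv(r^\alpha+h)\le C\kappa(r)/r.
$$
Also, $V_i/v\le\kappa(r)$. Multiply \eqref{eq:gain} by $w_i$ and sum:
\begin{equation}\label{eq:sum}
\tr\Bigl(A^2\sum_{i\notin S}w_iz_iz_i^\top\Bigr)\le\frac{C\kappa(r)}r\Bigl(\sum_{i\notin S}\E'|\Delta_i|^2+\tr A\Bigr).
\end{equation}
The matrices $1_{i\notin S}w_iz_iz_i^\top$ are independent and have norms at most $h$. Their sum has mean $(1-t)I$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, this sum dominates $(1-t)I/2$, except with probability at most $p\exp(-(1-t)/(8h))$.

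The function $M$ is a polynomial in $t$. Differentiate it, and use \eqref{eq:shifted} and \eqref{eq:mmse} for the derivative in $r$:
$$
-\partial_tM=\frac1{1-t}\E\sum_{i\notin S}|\Delta_i|^2,\qquad-\partial_rM=\E\tr A^2.
$$
Put $\tau=\gamma/8$. For $t\le1-\tau$ and small $r\ge r_0$, \eqref{eq:sum} gives
$$
-\partial_rM\le\frac{C_\tau\kappa(r)}r\,(M-\partial_tM)+p^2r_0^{-2}e^{-\tau/(8h)}.
$$
The last term is $o(1)$ by Assumption~\ref{asmp:lev}. The same assumption gives $\sqrt h\ln(1/r_0)\to0$, so
$$
b(r):=C_\tau\int_{r_0}^r\kappa(s)\frac{\mathrm ds}s\le\frac{2C_\tau}\alpha r^{\alpha/2}+o(1).
$$
Fix a small $r_1>0$ such that $b(r_1)\le\tau$ for large $n$. On $[r_0,r_1]$, the derivative of
$$
r\mapsto e^{b(r)}M(1-\tau-b(r),r)
$$
is at least $-o(1)$. Hence, by Lemma~\ref{lemma:solve}(A),
$$
M(1,r_0)\le M(1-\tau,r_0)\le e^\tau M(1-2\tau,r_1)+o(1)\le e^\eta(1+\eta+o(1))p.
$$
Combine this with \eqref{eq:start}, and let $\eta\to0$.
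\end{proof}

\subsection{Proof of part (A)} Since $\bar A_0\succeq\bar A_{rI}$, we can apply Lemma~\ref{lemma:solve}(B) with $P=0$ and let $\eta\to0$. Thus the negative part of $\bar A_0-I$ has trace $o(p)$. By Lemma~\ref{lemma:flat}, so does its positive part. This proves $\|\bar A_0-I\|_1=o(p)$. The formula for the minimax risk follows, because $\hat\theta$ is minimax.

\subsection{Proof of part (B)} We deduce normality from the effect of one extra Gaussian measurement of a contrast. For a unit vector $c$, put $T=c^\top(\theta-\hat\theta)$. Take an independent $g\sim\N(0,1)$, and define
$$
\sigma(c)=\E\Var(T\mid\mathcal F,T+g)=c^\top\bar A_{cc^\top}c\in[0,1].
$$
Comparing the best estimate of $T$ with the linear estimate $(T+g)/2$, we get
\begin{equation}\label{eq:d}
d(c):=\frac{c^\top\bar A_0c+1}4-\sigma(c)=\frac14\E\bigl(\E[T-g\mid\mathcal F,T+g]\bigr)^2\ge0.
\end{equation}

{\it Step 1. The gap is small on average over any basis.} Take any sequence of orthonormal bases $c_1,\ldots,c_p$. Fix $\eta$, and put $r=\gamma/2$. Put each index into a set $\mathcal K$ independently with probability $r/2$, and let $P=\sum_{k\in\mathcal K}c_kc_k^\top$. Then $z_i^\top Pz_i$ has mean $r/2$, and
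$$
\sum_iw_i\Var(z_i^\top Pz_i)\le\sum_{i,k}w_i(z_i^\top c_k)^4
\le\Bigl\|\sum_iw_iz_i^{\otimes4}\Bigr\|_F\Bigl\|\sum_kc_k^{\otimes4}\Bigr\|_F=\sqrt\rho\,p.
$$
Recall that $p\ge1/\rho\to\infty$. By the Chebyshev and Markov inequalities, we can fix a realization of $\mathcal K$ for which the hypothesis of Lemma~\ref{lemma:solve}(B) holds, and
$$
|\mathcal K|=\frac{rp}2+o(p),\qquad\sum_{k\in\mathcal K}\sigma(c_k)=\frac r2\sum_{k\le p}\sigma(c_k)+o(p).
$$
For $k\in\mathcal K$, we have $c_kc_k^\top\preceq rI+P$. So the lemma gives
$$
\sum_{k\in\mathcal K}\sigma(c_k)\ge\tr(P\bar A_{rI+P})\ge(1/2-\eta)|\mathcal K|-o(p).
$$
Divide by $r/2$, and then let $\eta\to0$. We get $\sum_{k\le p}\sigma(c_k)\ge p/2-o(p)$. Together with part (A), this yields
$$
\sum_{k\le p}D(c_k)=o(p),\qquad D(c):=d(c)+|c^\top\bar A_0c-1|.
$$

{\it Step 2. The subspace.} The bases were arbitrary. So there are positive $\eta_n\to0$ such that the last sum is at most $\eta_n^2p$ for every orthonormal basis. Take a maximal orthonormal system of vectors with $D(c)>\eta_n$. It has at most $\eta_np$ members. Let $L$ be its orthogonal complement. By maximality, $D(c)\le\eta_n$ for all unit vectors $c\in L$.

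{\it Step 3. Normality.} Take any sequence of unit vectors $c\in L$. The measure $\nu_c$ is the law of $T$ given $\mathcal F$. Let $\hat\nu$ be its characteristic function. For real $\omega$,
$$
\bigl|\E[(T-g)e^{\mathrm i\omega(T+g)}\mid\mathcal F]\bigr|=e^{-\omega^2/2}\,|\hat\nu'(\omega)+\omega\hat\nu(\omega)|.
$$
By \eqref{eq:d}, the supremum of the left-hand side over $\omega$ has expectation at most $2\sqrt{\eta_n}$. Solve the differential equation with $\hat\nu(0)=1$. We get $\hat\nu(\omega)\to e^{-\omega^2/2}$ in probability, uniformly on compact sets.

So $\nu_c\to\N(0,1)$ weakly in probability. The quantile functions therefore converge in measure on the product of the sample space and $(0,1)$. Their $L^2$ norms converge too, since $\E T^2\to1$. Hence they converge in $L^2$, that is,
$$
\E\,d_2^2(\nu_c,\N(0,1))\to0.
$$
The sequence $c$ was arbitrary, so this is uniform over $L$. Finally, the law of $T$ is $\E\nu_c$. Returning to the original coordinates completes the proof of Theorem~\ref{thm:main}. \qed

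\end{document}
% Typographical correction: in equation (eq:risk), "\tilde\theta-\the" should read "\tilde\theta-\theta".
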